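# When Is a Linear Estimator Optimal in Binomial and Multinomial Noise? A Chi-Square Ball Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality of linear estimators under Bregman loss is characterized for $n$ multinomial trials whose probability vector is confined to an arbitrary closed set $\mathcal S$. The estimator $\lambda Y/n+(1-\lambda)\mu$ is optimal for some prior on $\mathcal S$, for all large $n$, if and only if $\mathcal S$ contains the ball $\chi^2(\mu\|x)\le(1-\lambda)^{-2}-1$. Inside this ball, linearity forces the prior to agree asymptotically with a Dirichlet density, even where that density is exponentially small. Outside it, the prior may vanish. The same criterion decides admissibility. For binomial noise with a scaling factor $a<1$, the weight $\lambda$ must stay below $1-\sqrt{1-a}$, and an exact criterion is given for every $n$.

## I. Introduction

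Linear estimators supply the simplest upper bounds on a Bayesian risk, so it is useful to know when they lose nothing. Under a *Bregman divergence* (BD), the optimal estimator is the conditional mean [2], and the question becomes whether that mean is linear. Earlier work falls into three groups. The first characterizes priors. Conjugate priors give linear conditional means [3], and the converse holds for sufficiently rich sample spaces [4]. In Poisson noise, only the gamma prior does so, and no nondegenerate prior does once there is dark current [5]. The second group studies admissible linear estimators on the full parameter space [6], [7]. The third studies restricted parameter spaces [8], where the binomial and multinomial results mainly concern minimax risk [9], [10].

This paper asks which restrictions on the input are compatible with a linear conditional mean. The question comes from the binomial model of Dytso, Fauß and Poor [1], in which an input $X\in[0,1]$ is observed through $n$ trials with success probability $aX$. It is stated in [1, Lem. 7] that a beta prior makes the conditional mean linear for every $a$. For $a<1$, however, the success probability is confined to $[0,a]$, and the statement fails (Proposition 1). Unlike dark current, this restriction does not rule out linearity, because a finite output fixes only finitely many moments of the prior. The problem is to find how much room those moments need.

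We solve it for any number of categories. The estimator

$$g_n(y)=\lambda\frac yn+(1-\lambda)\mu \tag{1}$$

is the conditional mean of some prior on a closed set $\mathcal S$, for all large $n$, if and only if $\mathcal S$ contains

$$\mathcal E=\Big\{x:\ \sum_i\frac{(\mu_i-x_i)^2}{x_i}\le\rho\Big\},\qquad \rho=\frac1{(1-\lambda)^2}-1. \tag{2}$$

For two categories, $\mathcal E$ is the interval filled by the zeros of Jacobi polynomials with growing parameters [11], and Gaussian quadrature is available. For more categories that tool is missing. We instead extend to the simplex the restricted range inequalities of univariate weighted approximation [12], [13]. A general multivariate theory exists [14], but to our knowledge the set (2), the inequality in Lemma 4 and the statistical conclusions are new. The idea of reducing to special complex curves is borrowed from the unweighted theory [15].

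The paper is organized as follows:

- Section II reduces optimality to a moment problem and shows that the form (1) loses no generality.
- Section III shows that linearity determines the prior inside $\mathcal E$ (Theorem 1) and needs no mass outside it (Theorem 2). The criterion follows (Theorem 3).
- Section IV gives applications to admissibility and to randomized response.
- Section V evaluates the criterion for the model of [1] and treats every finite $n$ in that case.

*Notation.* Let $k\ge2$ and $d=k-1$, and let $\Omega\subset\mathbb R^k$ be the probability simplex. Interiors, hyperplanes, derivatives and Lebesgue measure refer to the coordinates $x_1,\dots,x_d$. For a multi-index $y$, write $x^y=\prod_i x_i^{y_i}$ and $|y|=\sum_i y_i$. The unit vectors are $e_i$. The weight $\lambda\in(0,1)$ and the center $\mu\in\operatorname{int}\Omega$ are fixed. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $(\lambda,\mu)$.

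## II. Linear Bayesian Risk in Multinomial Noise

The input $X\in\Omega$ is observed through $P_{Y|X}(y|x)=\binom ny x^y$, $|y|=n$. The loss is

$$\ell_\phi(u,v)=\phi(u)-\phi(v)-\langle u-v,\nabla\phi(v)\rangle .$$

Here $\phi$ is a closed convex function on $\Omega$ with a continuous positive-definite Hessian $\mathsf H_\phi$ on $\operatorname{int}\Omega$. Estimators take values in $\operatorname{int}\Omega$.

Following [1], let $R_\phi(X|Y)$ be the minimum Bayesian risk and let $R_{\phi,\mathsf L}(X|Y)$ be the risk of $g_n$. When $\mathbb E[\phi(X)]<\infty$, the Pythagorean identity [2] gives

$$R_{\phi,\mathsf L}(X|Y)-R_\phi(X|Y)=\mathbb E\big[\ell_\phi(\mathbb E[X|Y],g_n(Y))\big]. \tag{3}$$

Whether (3) vanishes does not depend on $\phi$.

**Definition 1.** *(Optimality on a Set.)* A prior is *linearizing* for $g_n$ if $\mathbb E[X|Y]=g_n(Y)$ almost surely. The estimator $g_n$ is *optimal on* $\mathcal S$ if some linearizing prior is supported in $\mathcal S$.

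Throughout, set

$$b=(1-\lambda)\mu,\qquad N=\frac n\lambda,\qquad \alpha=Nb,\qquad s=\sum_i\alpha_i=N-n,$$

so that $g_n(y)=(y+\alpha)/N$. Let $w_n(x)\propto\prod_i x_i^{\alpha_i-1}$ be the Dirichlet density.

The first part of the next lemma is classical [4], [16]. The second resembles Johnson's sufficientness argument [16].

**Lemma 1.** *(Linearity and Moments.)*

1. A prior $P$ is linearizing for $g_n$ if and only if $\int Q\,dP=\int Qw_n\,dx$ for all polynomials $Q$ of degree at most $n+1$.
2. Suppose that $k=2$ or $n\ge3$. Let $P$ give positive mass to $\operatorname{int}\Omega$ and not be concentrated on a hyperplane. If $\mathbb E[X|Y]$ is affine in $Y$, then it has the form (1) for some $\lambda\in(0,1)$ and $\mu\in\operatorname{int}\Omega$.

*Proof.* Let $m(y)=\mathbb E[X^y]$, and let $m_0(y)>0$ be the corresponding Dirichlet moment. By Bayes' rule, $P$ is linearizing exactly when

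$$m(y+e_i)=\frac{y_i+\alpha_i}{N}\,m(y)\qquad\text{for all } i \text{ and } |y|=n .$$

These equations hold for $m_0$, so matching moments is sufficient. Conversely, they force $m/m_0$ to agree at $y+e_i$ and $y+e_j$. The ratio is therefore constant on multi-indices of order $n+1$, and the constant is one because $(\sum_iX_i)^{n+1}=1$. On $\Omega$, the monomials of order $n+1$ span all polynomials of degree at most $n+1$. This proves part 1.

For part 2, write $\mathbb E[X|Y=y]=\mathsf Cy$, where every column of $\mathsf C$ sums to $1/n$. If $u^T\mathsf C=0$, then

$$n\mathbb E[(u^TX)^2]=\mathbb E[(u^TX)(u^TY)]=0,$$

so $u=0$. Thus $\mathsf C$ is invertible.

Suppose $k\ge3$. Let $|v|=n-1$ and $\xi=\mathsf Cv$. Computing $m(v+e_i+e_j)$ in two ways gives

$$(\xi_j+C_{ji})\,m(v+e_i)=(\xi_i+C_{ij})\,m(v+e_j).$$

All the moments are positive, so multiplying around three distinct indices yields

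$$(\xi_j+C_{ji})(\xi_l+C_{lj})(\xi_i+C_{il})=(\xi_i+C_{ij})(\xi_j+C_{jl})(\xi_l+C_{li}).$$

The difference of the two sides has degree at most two in $v$ and vanishes at all multi-indices of order $n-1\ge2$. It therefore vanishes for all real $\xi$ with $\sum_i\xi_i=(n-1)/n$. On that affine space, the linear parts of $\xi_i,\xi_j,\xi_l$ are pairwise non-proportional. Unique factorization gives $C_{ij}=C_{il}$.

Each row of $\mathsf C$ is thus constant off the diagonal, which is automatic when $k=2$. Equality of the column sums now gives $\mathsf Cy=\lambda y/n+b$ with $\sum_ib_i=1-\lambda$. Here $b_i=\mathbb E[X_i|Y=ne_j]>0$ for $j\ne i$. Finally, $\lambda\mathbb V(Y_1)/n=\operatorname{Cov}(X_1,Y_1)=n\mathbb V(X_1)>0$. ∎

## III. The Set on Which Linearity Determines the Prior

### A. The Chi-Square Ball and Its Chords

The ball (2) can be written as

$$\mathcal E=\{x\in\Omega:V(x)\le1\},\qquad V(x)=\sum_{i=1}^k\frac{b_i^2}{x_i}.$$

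The function $V$ is strictly convex, diverges at $\partial\Omega$, and has minimum $V(\mu)=(1-\lambda)^2<1$. Hence $\mathcal E$ is a convex body in $\operatorname{int}\Omega$ with smooth boundary.

This boundary carries an involution. For $p\in\partial\mathcal E$, define

$$p_i^*=\frac{b_i^2}{p_i},\qquad \Phi(p,t)=\frac{1+t}2\,p+\frac{1-t}2\,p^*. \tag{4}$$

**Lemma 2.** *(Distinguished Chords.)* For every $p\in\partial\mathcal E$, the point $p^*$ lies in $\partial\mathcal E\setminus\{p\}$, and the line $\Phi(p,\cdot)$ is transversal to $\partial\mathcal E$ at $p$. Let $t_p>1$ be the time at which it leaves $\operatorname{int}\Omega$. Then

$$V(\Phi(p,t))\ge1+c(t-1),\qquad 1\le t<t_p. \tag{5}$$

Every point of $\Omega\setminus\mathcal E$ equals $\Phi(p,t)$ for some $p\in\partial\mathcal E$ and $t>1$.

*Proof.* We have $\sum_ip_i^*=V(p)=1$ and $V(p^*)=\sum_ip_i=1$. If $p^*=p$, then $p=b$, which is impossible because $\sum_ib_i<1$. Next,

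$$\partial_tV(\Phi(p,t))\big|_{t=1}=\frac12\sum_i\frac{(p_i^*-p_i)^2}{p_i}.$$

By compactness, this is at least $c>0$. Transversality follows, and convexity gives (5).

The last claim is clear for $k=2$. For $k\ge3$, let $x\in\Omega\setminus\mathcal E$. By (5), the map $\Phi(\cdot,t)$ avoids $\mu$ for all $t\ge1$, so its winding number about $\mu$ is always one. For large $t$ its image avoids $\Omega$, so its winding number about $x$ is then also one. At $t=1$, the winding number about $x$ is zero. The image must therefore contain $x$ at some $t>1$. ∎

We also need a crude inequality of Nikolskii type.

**Lemma 3.** For large $n$, every $D\ge1$ and every polynomial $Q$ of degree at most $D$,

$$\sup_{\mathcal E}|Q|w_n\le Cn^dD^{2d}\int_\Omega|Q|w_n\,dx .$$

*Proof.* Let $K$ be a cube of side $1/n$ centered at a point of $\mathcal E$. Since $\|\nabla\log w_n\|\le Cn$ on $K$, the density varies there by a bounded factor. Markov's polynomial inequality gives $|\partial_iQ|\le2nD^2\max_K|Q|$ on $K$. Hence $|Q|\ge\frac12\max_K|Q|$ on a subcube of side $1/(4dnD^2)$. Integrate over this subcube. ∎

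### B. Rigidity Inside the Ball

**Theorem 1.** *(Linearity Determines the Prior on $\mathcal E$.)* Let $P_n$ be any linearizing prior for $g_n$. For every continuous $\psi$ with compact support in $\operatorname{int}\mathcal E$,

$$\lim_{n\to\infty}\int\frac{\psi}{w_n}\,dP_n=\int\psi\,dx. \tag{6}$$

The same holds along any subsequence of sample sizes.

*Proof.* We may assume $\psi\ge0$. Choose $\zeta\in C_c^\infty(\operatorname{int}\mathcal E)$ equal to one on the support of $\psi$. Constants in this proof may depend on $\zeta$. The main step is to approximate $\zeta$ by $\sqrt{w_n}$ times a polynomial of degree slightly below $n/2$.

Let $\mathsf A=(x_i\delta_{ij}-x_ix_j)_{i,j\le d}$ and $\mathcal D=\operatorname{div}(\mathsf A\nabla\,\cdot\,)$. Take an orthonormal polynomial basis of $L^2(w_n)$, graded by degree. A basis element $q$ of degree $j$ satisfies the Jacobi equation [17, Sec. 5.3]

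$$w_n^{-1}\operatorname{div}(w_n\mathsf A\nabla q)=-j(j+s-1)\,q .$$

From $(\mathsf A\nabla\log w_n)_i=\alpha_i-1-(s-k)x_i$, we obtain

$$\frac{4\mathcal D\sqrt{w_n}}{\sqrt{w_n}}=\sum_{i=1}^k\frac{(\alpha_i-1)^2}{x_i}-(s-1)^2+d^2 .$$

The functions $f=q\sqrt{w_n}$, which form an orthonormal basis of $L^2(\Omega)$, therefore satisfy

$$-4\mathcal Df=W_jf,\qquad W_j(x)=(2j+s-1)^2-d^2-\sum_{i=1}^k\frac{(\alpha_i-1)^2}{x_i}. \tag{7}$$

Let $J=\lfloor n/2-\sqrt n\rfloor$ and $j>J$, so that $2j+s-1\ge N-2\sqrt n-1$. On the support of $\zeta$, for large $n$, the sum in (7) is at most $N^2V\le(1-c)N^2$. Thus $W_j\ge cj^2$ there, and each derivative of $W_j$ is $O(j^2)$. Consequently $1/W_j$ and each of its derivatives are $O(j^{-2})$.

Put $\mathcal T_ju=-4\mathcal D(u/W_j)$. Using (7) and integrating by parts repeatedly, for every fixed $r$,

$$\Big|\int f\zeta\,dx\Big|=\Big|\int f\,\mathcal T_j^{\,r}\zeta\,dx\Big|\le C_r\,j^{-2r}.$$

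Lemma 3 applied to $q^2$ gives $\sup_{\mathcal E}f^2\le Cj^{3d}$, and there are at most $(j+1)^d$ basis elements of degree $j$. The part of the expansion of $\zeta$ with degrees above $J$ therefore tends to zero in $L^2(\Omega)$ and uniformly on $\mathcal E$. That is, there are polynomials $Q_n$ of degree at most $J$ such that

$$Q_n\sqrt{w_n}\to\zeta\quad\text{in }L^2(\Omega)\text{ and uniformly on }\mathcal E. \tag{8}$$

For a fixed polynomial $h$, the degree of $hQ_n^2$ is eventually at most $n+1$. Lemma 1 and (8) give

$$\int hQ_n^2\,dP_n=\int hQ_n^2w_n\,dx\longrightarrow\int h\zeta^2\,dx .$$

The choice $h=1$ bounds the total masses of $Q_n^2\,dP_n$. By the Weierstrass theorem, $\int hQ_n^2\,dP_n\to\int h\zeta^2\,dx$ then holds for every continuous $h$. Take $h=\psi$. On its support, $Q_n^2=(1+o(1))/w_n$ uniformly by (8), which proves (6). ∎

**Remark 1.** The density $w_n$ concentrates within $O(n^{-1/2})$ of $\mu$ and is exponentially small at every other fixed point. Theorem 1 controls the *relative* mass of $P_n$ throughout a set of fixed size. It applies also when $P_n$ is discrete.

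### C. Freedom Outside the Ball

The next lemma is the main analytic step. Its constant is below one, and $\mathcal E$ is not enlarged.

**Lemma 4.** *(Restricted Range Inequality on the Simplex.)* There is a $\theta\in(0,1)$ such that, for large $n$ and every polynomial $Q$ of degree at most $n+1$,

$$\int_{\Omega\setminus\mathcal E}|Q|w_n\,dx\le\theta\int_{\mathcal E}|Q|w_n\,dx. \tag{9}$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *(A Linearizing Prior on $\mathcal E$.)* For large $n$, the estimator $g_n$ has a linearizing prior whose density vanishes outside $\mathcal E$ and lies between $(1-\theta)w_n$ and $(1+\theta)w_n$ on $\mathcal E$.

*Proof.* The functions $Qw_n$ with $\deg Q\le n+1$ form a subspace of $L^1(\mathcal E)$. By (9), the functional $Qw_n\mapsto\int_{\Omega\setminus\mathcal E}Qw_n\,dx$ has norm at most $\theta$ on it. The Hahn–Banach theorem represents this functional by some $h\in L^\infty(\mathcal E)$ with $|h|\le\theta$. Therefore

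$$\int_{\mathcal E}Q\,(1+h)w_n\,dx=\int_\Omega Qw_n\,dx .$$

Taking $Q=1$ shows that $(1+h)w_n\mathbf 1_{\mathcal E}$ is a probability density. It is linearizing by Lemma 1. ∎

**Theorem 3.** *(Chi-Square Ball Criterion.)* For a closed set $\mathcal S\subseteq\Omega$, the following are equivalent:

1. $\mathcal E\subseteq\mathcal S$;
2. $g_n$ is optimal on $\mathcal S$ for all sufficiently large $n$;
3. $g_n$ is optimal on $\mathcal S$ for infinitely many $n$.

*Proof.* Theorem 2 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then $\mathcal S$, being closed, misses a nonempty open subset of $\operatorname{int}\mathcal E$. Take a nonzero continuous $\psi\ge0$ compactly supported there. For priors on $\mathcal S$, the left side of (6) is zero while the right side is positive. Hence 3 fails. ∎

## IV. Applications

### A. Admissibility Under Bregman Loss

The gain of an estimator $g$ over $g_n$ at the input $x$ is

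$$G_g(x)=\mathbb E\big[\ell_\phi(x,g_n(Y))-\ell_\phi(x,g(Y))\,\big|\,X=x\big].$$

The term $\phi(x)$ cancels, so the gain is defined even where $\phi$ is infinite. We call $g_n$ *admissible on* $\mathcal S$ if no $g$ has $G_g\ge0$ on $\mathcal S$ with strict inequality somewhere on $\mathcal S$.

**Corollary 1.** Let $\mathcal S$ be closed and nonempty, and let $\phi$ be as in Section II. For every $n$, the estimator $g_n$ is admissible on $\mathcal S$ if and only if it is optimal on $\mathcal S$. Hence, for all sufficiently large $n$:

- if $\mathcal E\subseteq\mathcal S$, then $g_n$ is admissible on $\mathcal S$;
- otherwise, some $g$ satisfies $\min_{\mathcal S}G_g>0$.

*Proof.* We use the usual complete class argument. Suppose that $P$ is a linearizing prior on $\mathcal S$. Every output has positive probability by Lemma 1, and

$$\int G_g\,dP=-\mathbb E[\ell_\phi(g_n(Y),g(Y))].$$

Thus $G_g\ge0$ on $\mathcal S$ forces $g=g_n$.

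If there is no such prior, the origin lies outside the compact convex hull of the vectors $\big(P_{Y|X}(y|x)(x-g_n(y))\big)_y$, $x\in\mathcal S$. By separation, there is a function $v$ with

$$\mathbb E[\langle v(Y),x-g_n(Y)\rangle\,|\,X=x]\ge1,\qquad x\in\mathcal S .$$

Set $g=g_n+\epsilon\,\mathsf H_\phi(g_n)^{-1}v$. Since $\nabla_u\ell_\phi(x,u)=-\mathsf H_\phi(u)(x-u)$, we get $G_g\ge\epsilon-o(\epsilon)$ uniformly on $\mathcal S$. The two cases now follow from Theorem 3. ∎

**Remark 2.** The gain need not be large. If $\mu\in\operatorname{int}\mathcal S$, then $w_n$ gives exponentially small mass to $\Omega\setminus\mathcal S$. Under squared error, $G_g$ is bounded and $\int G_gw_n\,dx\le0$. Hence $\min_{\mathcal S}G_g$ is at most exponentially small in $n$.

### B. Noisy Trials

Suppose that each trial passes through an invertible column-stochastic matrix $\mathsf W$ before it is counted. The counts are then multinomial with parameter $\mathsf WX$, and $\mathbb E[X|Y]$ is affine exactly when $\mathbb E[\mathsf WX|Y]$ is. Theorem 3 applies with $\mathcal S=\mathsf W\Omega$. In randomized response, each false category is reported with probability $\eta\in(0,1/k)$, which gives $\mathcal S=\{x:\min_ix_i\ge\eta\}$.

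**Corollary 2.** *(Randomized Response.)* The estimator $g_n$ is optimal on $\{x:\min_ix_i\ge\eta\}$ for all sufficiently large $n$ if and only if

$$\min_i\mu_i\ge\eta+\sqrt{\rho\,\eta(1-\eta)} .$$

*Proof.* Fix $x_i=t$. By the Cauchy–Schwarz inequality, $V$ is smallest when the other coordinates are proportional to those of $\mu$. The projection of $\mathcal E$ on the $i$-th coordinate is therefore the interval

$$\{t:(t-\mu_i)^2\le\rho\,t(1-t)\}. \tag{10}$$

The stated condition says that all these intervals lie in $[\eta,1]$. ∎

## V. Evaluation for Binomial Noise with a Scaling Factor

We return to the model $Y=\mathcal B_n(aX)$ of [1], with $X\in[0,1]$ and $0<a<1$. The success probability $U=aX$ is confined to $\mathcal S=[0,a]$. In this section, $\alpha$ and $\beta$ are scalar beta parameters.

### A. Which Linear Estimators Are Optimal

**Proposition 1.** *(The Beta Prior.)* If $X$ has a beta distribution and $n\ge2$, then $\mathbb E[X|Y]$ is not affine.

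*Proof.* Let $X\sim\mathsf{Beta}(\alpha_0,\beta_0)$. If the conditional mean were affine, then by Lemma 1 the first three moments of $U$ would be those of some $\mathsf{Beta}(\alpha,\beta)$. Comparing ratios of consecutive moments gives

$$a(\alpha_0+j)(\alpha+\beta+j)=(\alpha+j)(\alpha_0+\beta_0+j),\qquad j=0,1,2.$$

Two quadratics that agree at three points have the same leading coefficient, so $a=1$, a contradiction. ∎

For $n\ge2$, the exact risk formulas in [1, Props. 6 and 7] therefore require $a=1$. To allow all priors, fix $\bar x\in(0,1)$ and consider

$$\hat X=\lambda\frac{Y}{na}+(1-\lambda)\bar x,\qquad \alpha=s\,a\bar x,\quad \beta=s(1-a\bar x). \tag{11}$$

Write $n=2r+\sigma$ with $\sigma\in\{0,1\}$. Let $\pi$ be the orthogonal polynomial of degree $r+1$ for $\mathsf{Beta}(\alpha+\sigma,\beta)$, and let $a_n(\alpha,\beta)$ be its largest zero.

**Theorem 4.** *(Critical Weight and Critical Scaling.)*

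1. The estimator (11) is the conditional mean of some prior on $[0,1]$, for all sufficiently large $n$, if and only if
$$\lambda\le\lambda^\star=1-\Big(1+\frac{a(1-\bar x)^2}{1-a}\Big)^{-1/2}. \tag{12}$$
Moreover, $\lambda^\star<1-\sqrt{1-a}$, and this value is approached as $\bar x\to0$.
2. For each $n\ge1$, such a prior exists if and only if $a\ge a_n(\alpha,\beta)$.

*Proof.* The interval (10) around $a\bar x$ lies in $[0,a]$ exactly when $(a-a\bar x)^2\ge\rho\,a(1-a)$. This is (12), so part 1 follows from Theorem 3.

Part 2 applies the classical Chebyshev–Markov argument [18]. The zeros of $u^\sigma\pi(u)$ are the nodes of the Gauss rule ($\sigma=0$) or the Gauss–Radau rule ($\sigma=1$) for $\mathsf{Beta}(\alpha,\beta)$. This rule has positive weights and is exact up to degree $n+1$. By Lemma 1, it is a linearizing law for $U$ on $[0,a_n]$.

Conversely, suppose that a linearizing law is supported in $[0,a]$ with $a<a_n$. Let

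$$Q(u)=u^\sigma\Big(\frac{\pi(u)}{a_n-u}\Big)^2,$$

a polynomial of degree $n$ that is nonnegative on $[0,1]$. Moment matching gives $\mathbb E[Q(U)]>0$. Together with orthogonality, it also gives $\mathbb E[(a_n-U)Q(U)]=0$. These contradict $a_n-U\ge a_n-a>0$. ∎

**Remark 3.** Losing one percent of the successes ($a=0.99$) already forces $\lambda^\star<0.9$. The criterion is also much stronger than requiring $\hat X\in[0,1]$. For $a=0.8$ and $\bar x=1/2$, that requirement allows $\lambda\le2/3$, whereas $\lambda^\star=1-1/\sqrt2\approx0.293$.

### B. Least Favorable Priors Under Squared Loss

In Poisson noise, the linear upper bound on the minimum mean squared error (MMSE) is attained for every mean and variance [1, Rem. 5]. The scaled binomial channel behaves differently.

**Proposition 2.** *(Mean and Variance Constraint.)* Fix $\mathbb E[X]=\bar x$ and $\mathbb V(X)=v\in(0,\bar x(1-\bar x))$. Let $\mathsf{Beta}(\alpha,\beta)$ have the same mean and variance as $aX$. Some prior with these moments attains the bound [1, Lem. 6]

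$$\mathrm{mmse}(X|Y)\le L_n=\frac{v}{1+nav/\mathbb E[X(1-aX)]}$$

if and only if $a\ge a_n(\alpha,\beta)$. As $n\to\infty$,

$$1-a_n(\alpha,\beta)\sim\frac{j_{\beta-1}^2}{n^2},\qquad L_n-\sup_{P_X}\mathrm{mmse}(X|Y)=\Theta(n^{-2}), \tag{13}$$

where $j_{\beta-1}$ is the first positive zero of the Bessel function $J_{\beta-1}$, and the supremum is over priors with the given moments.

*Proof.* See Appendix B. ∎

## VI. Conclusion

With a finite output, a linear conditional mean does not identify the conjugate prior. It has been shown to do so asymptotically on an explicit chi-square ball, and to require no mass outside that ball. Containment of the ball decides both optimality and admissibility under Bregman loss, for every closed constraint set and all large sample sizes. Two quantitative questions are not settled here: the smallest sample size for which Theorem 2 holds, and the exponential rate of the best gain in Corollary 1.

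## Appendix A: Proof of Lemma 4

Drop the normalizing constant of $w_n$, and set

$$F=Q\prod_ix_i^{\alpha_i-1},\qquad F_{\max}=\sup_{\mathcal E}|F|,\qquad m=\lceil\log^2n\rceil .$$

We first prove an inequality on each line (4) and then integrate over $p$. All estimates are uniform in $p\in\partial\mathcal E$ and in $Q$. Write $x(t)=\Phi(p,t)$ and $f(t)=F(x(t))$.

*Step 1: An analytic function on the disk.* Put $t=(z+z^{-1})/2$ and $r_i=(p_i-b_i)/(p_i+b_i)$, so that $|r_i|\le1-c$. Then

$$x_i(t)=\frac{b_i}{1-r_i^2}(1+r_iz)(1+r_i/z), \tag{14}$$

because both sides are affine in $t$ and agree at $t=\pm1$. Define

$$H(z)=\Big(\frac{1+z}2\Big)^mz^{n+1}Q(x(t))\prod_i\Big(\frac{b_i(1+r_iz)^2}{1-r_i^2}\Big)^{\alpha_i-1},\qquad G(z)=\frac{1-z^2}2H(z),$$

using the principal logarithm of $1+r_iz$. Since $z^{n+1}Q(x(t))$ is a polynomial in $z$, both functions are analytic on a neighborhood of the closed unit disk.

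On the unit circle, $t\in[-1,1]$ and $x(t)\in\mathcal E$, and (14) gives $|H|=(\frac{1+t}2)^{m/2}|f(t)|$. Consequently,

$$\max_{|z|\le1}|H|\le F_{\max},\qquad \frac12\int_0^{2\pi}|G(e^{i\vartheta})|\,d\vartheta=M_p, \tag{15}$$

where

$$M_p=\int_{-1}^1\Big(\frac{1+t}2\Big)^{m/2}|f(t)|\,dt .$$

The factor with exponent $m$ localizes $M_p$ near the endpoint $p$.

*Step 2: Decay outside the ball.* Let $z=e^{-\tau}$ with $\tau\ge0$ and $t=\cosh\tau<t_p$. Then $H(z)=f(t)e^{\Lambda(\tau)}$, where

$$\Lambda(\tau)=m\log\frac{1+e^{-\tau}}2-(n+1)\tau-\sum_i(\alpha_i-1)\log\frac{1+r_ie^\tau}{1+r_ie^{-\tau}} .$$

By (14), the last logarithm has derivative $1-b_i/x_i(t)$. Using $\alpha=Nb$ and $n+s=N$, we obtain

$$\Lambda'(\tau)=N\big(V(x(t))-1\big)+d-\sum_i\frac{b_i}{x_i(t)}-\frac m{1+e^\tau}. \tag{16}$$

Now $\Lambda(0)=0$, $\sum_ib_i/x_i\le CV$ and $t-1\ge\tau^2/2$. Together with (5), these give, for large $n$,

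$$\Lambda(\tau)\ge cn\tau^3-Cm\tau. \tag{17}$$

The function $f$ extends analytically to a fixed disk about $t=1$. The identity $H=fe^\Lambda$ and formula (16) extend to a fixed disk about $\tau=0$. There $V(x(\cosh\tau))-1=O(|\tau|^2)$, so

$$|\Lambda(\tau)|\le C\big(n|\tau|^3+m|\tau|\big). \tag{18}$$

*Step 3: A bound at the edge.* We claim that

$$|f(t_0)|\le Cn^{2/3}M_p,\qquad 1\le t_0\le1+n^{-2/3}. \tag{19}$$

The map $z\mapsto t$ is a conformal bijection from the punctured unit disk onto $\mathbb C\setminus[-1,1]$, and $t-1=(1-z)^2/(2z)$. Hence $|t-1|\le2n^{-2/3}$ implies $|1-z|\le2n^{-1/3}$. For such $z$, (18) gives $|f|\le C|H|$, and therefore

$$|f|\,|dt/dz|^2\le Cn^{-1/3}|G| .$$

The mean value inequality, with $dA$ denoting area, now yields

$$|f(t_0)|\le\frac{n^{4/3}}\pi\int_{|t-1|\le2n^{-2/3}}|f|\,dA\le Cn\int_{1-2n^{-1/3}\le|z|\le1}|G|\,dA .$$

Circular means of $|G|$ increase with the radius. By (15), the last integral is at most $4n^{-1/3}M_p$, which proves (19).

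*Step 4: A strict inequality on each line.* The Fejér–Riesz inequality [20, Thm. 3.13] states that a function $G$ analytic on the closed unit disk satisfies

$$\int_{-1}^1|G(z)|\,dz\le\frac12\int_0^{2\pi}|G(e^{i\vartheta})|\,d\vartheta .$$

On $(0,1)$ we have $\frac{1-z^2}2|dz|=e^{-2\tau}|dt|$. Hence, by (15),

$$\int_1^{t_p}|f(t)|\,e^{\Lambda(\tau)-2\tau}\,dt\le M_p. \tag{20}$$

Split $\int_1^{t_p}|f|\,dt=I_1+I_2$ at $t=1+\delta n^{-2/3}$. By (19), we can fix $\delta\in(0,1)$ so that $I_1\le M_p/2$.

On the first interval, (17) gives $\Lambda-2\tau\ge-Cmn^{-1/3}=-o(1)$. On the second, $\tau\ge\sqrt\delta\,n^{-1/3}$, so (17) gives $\Lambda-2\tau\ge\frac c2n\tau^3\ge c_1>0$ for large $n$. Thus (20) implies $(1-o(1))I_1+e^{c_1}I_2\le M_p$, and

$$I_1+I_2\le e^{-c_1}M_p+(1-e^{-c_1}+o(1))I_1\le\Big(\frac{1+e^{-c_1}}2+o(1)\Big)M_p .$$

There is therefore a fixed $\kappa\in(0,1)$ such that, for large $n$,

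$$\int_1^{t_p}|f|\,dt\le(1-\kappa)M_p. \tag{21}$$

*Step 5: Integration over the lines.* By transversality and compactness, there is a fixed $\epsilon\in(0,1)$ such that $\Phi$ maps $\partial\mathcal E\times[1-\epsilon,1+\epsilon]$ diffeomorphically onto a collar in $\operatorname{int}\Omega$. Take $\epsilon$ small enough that its Jacobian $\mathcal J$ satisfies

$$\big|\mathcal J(p,t)/\mathcal J(p,1)-1\big|\le\kappa/4$$

on this set. For $k=2$, surface measure on $\partial\mathcal E$ means counting measure.

Let $\mathcal O=\Phi(\partial\mathcal E\times(1,1+\epsilon])$ be the outer half of the collar. The inner half lies in $\mathcal E$. Also,

$$M_p\le\int_{1-\epsilon}^1|f|\,dt+2(1-\epsilon/2)^{m/2}F_{\max}.$$

Multiply (21) by $\mathcal J(p,1)$ and integrate over $p$. Since $(1+\kappa/4)(1-\kappa)/(1-\kappa/4)\le1-\kappa/2$, we get

$$\int_{\mathcal O}|F|\,dx\le(1-\kappa/2)\int_{\mathcal E}|F|\,dx+Ce^{-cm}F_{\max}.$$

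By Lemma 2, every point of $\operatorname{int}\Omega\setminus(\mathcal E\cup\mathcal O)$ equals $\Phi(p,t)$ with $1+\epsilon<t<t_p$. At such a point, (15) and (17) give $|F|\le e^{-cn}F_{\max}$.

Finally, Lemma 3 gives $F_{\max}\le Cn^{3d}\int_\Omega|F|\,dx$, and $n^{3d}e^{-cm}\to0$. Altogether,

$$\int_{\Omega\setminus\mathcal E}|F|\,dx\le(1-\kappa/2)\int_{\mathcal E}|F|\,dx+o(1)\int_\Omega|F|\,dx .$$

Rearranging proves (9) with $\theta=1-\kappa/4$. ∎

## Appendix B: Proof of Proposition 2

Here $\alpha$ and $\beta$ do not vary with $n$. Put $N=n+\alpha+\beta$. The best linear estimator of $U$ depends only on two moments, so it is $g(Y)=(Y+\alpha)/N$, as for the beta law. By (3),

$$a^2\big(L_n-\mathrm{mmse}(X|Y)\big)=\Gamma_n,\qquad \Gamma_n=\mathbb E\big[(\mathbb E[U|Y]-g(Y))^2\big].$$

The attainment criterion is now part 2 of Theorem 4.

The polynomial $\pi$ is proportional to the Jacobi polynomial $P_{r+1}^{(\beta-1,\alpha+\sigma-1)}(2u-1)$. Write $2a_n-1=\cos\vartheta_n$ with $\vartheta_n\in(0,\pi)$. Then $(r+1)\vartheta_n\to j_{\beta-1}$ by [19, Thm. 8.1.2]. Since $1-a_n=\sin^2(\vartheta_n/2)$, the first relation in (13) follows.

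For the lower bound on the gap, let $T_j=\binom Yj/\binom nj\in[0,1]$. For $j<n$, we have $\mathbb E[T_j|U]=U^j$ and $YT_j=(n-j)T_{j+1}+jT_j$. Therefore

$$\big|(\alpha+\beta+j)\mathbb E[U^{j+1}]-(\alpha+j)\mathbb E[U^j]\big|=N\big|\mathbb E[(U-g(Y))T_j]\big|\le N\sqrt{\Gamma_n}.$$

Suppose that $n^2\Gamma_n\to0$ along some sequence of sample sizes and priors. Any weak limit of the laws of $U$ would then be supported in $[0,a]$ and have all the moments of $\mathsf{Beta}(\alpha,\beta)$. This is impossible, because moments determine a law on $[0,1]$.

For the upper bound, choose a smooth density $f$ for $U$ with the prescribed moments, compact support in $(0,a)$ and finite Fisher information. To obtain one, take a two-point law in $(0,a)$ with these moments, contract it slightly toward its mean, and restore the variance by adding narrow smooth noise. Let $w$ be the beta density. Integration by parts against $u^{y+\alpha}(1-u)^{n-y+\beta}$ gives

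$$N\big(\mathbb E[U|Y]-g(Y)\big)=\mathbb E\Big[U(1-U)\Big(\log\frac fw\Big)'(U)\,\Big|\,Y\Big].$$

The variable inside the conditional expectation is square integrable, and its law does not depend on $n$. Jensen's inequality gives $\Gamma_n=O(n^{-2})$. ∎
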